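# Sharp coarse grid conditions and GMRES iteration counts for a two-level Helmholtz preconditioner in lossy media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hannukainen's two-level preconditioner for first order finite element discretizations of the Helmholtz equation with wavenumber $\kappa$ and losses $\sigma$. The domain is a convex polyhedron in dimension $d=2,3$, the meshes are nested and quasi-uniform, and $\kappa H$, $h/H$ and $\|\sigma\|_\infty/\kappa^2$ are below a small constant. We show that the field of values excludes the origin when $\kappa^2H^2C_S$ is small and contains it when this number is large, where $C_S$ is the stability constant. For constant $\sigma\ge1$ we determine the cost of exceeding this threshold. Put $\mu=\kappa^4H^2/\sigma$ and $\nu=\sigma\kappa^{d-2}$. On most boxes of an explicit family, GMRES needs at least a constant times $1+\mu\min\{\mu,\sqrt\nu\}$ iterations for the worst load. If the auxiliary mass matrix factor of the preconditioner is omitted, the same order is an upper bound for all such domains and meshes, on average over the wavenumber.

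## 1 Introduction

The cost of a two-level Helmholtz solver depends on how coarse the coarse grid can be made. Hannukainen [1,2] analyzed a Galerkin coarse solve followed by a Poisson solve, for the Dirichlet problem in a lossy medium. In a convex domain, his bounds for the field of values (FOV) require $\kappa^2H^2C_S^2\ll1$. For fixed constant losses this reads $\kappa^3H\ll1$. Whether the condition is necessary is left undecided in [1, Section 7.3]. The experiments there also show GMRES converging when the FOV contains the origin, a case in which that theory gives no bound.

Later work on related methods gives further sufficient conditions. García Ramos and Nabben [3] treat a two-level shifted Laplacian for the impedance problem with $\kappa^2H$ small, and report experiments suggesting that bounded $\kappa^{3/2}H$ is enough. Galkowski, Spence and Tournier [4] treat hybrid Schwarz methods of degree $p$ for piecewise smooth scattering problems. They obtain $O(\log\kappa)$ iterations when $(\kappa H)^{2p}$ times the norm of the solution operator is small, and give numerical evidence that this condition is sharp. Fourier analysis of model problems has long shown that the mismatch between coarse and fine eigenvalues is harmful [5,6]. We are not aware of published matching upper and lower bounds for the iteration count beyond the threshold.

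In this paper we answer both questions raised by [1]. We assume that the domain is convex and that $\kappa H$, $h/H$ and $\|\sigma\|_\infty/\kappa^2$ are small. First, for variable losses and arbitrary quasi-uniform meshes, the origin enters the FOV when $\kappa^2H^2C_S$ is of order one. On the unit cube in three dimensions with constant $\sigma\ge1$, the threshold is $\kappa^2H\asymp\sqrt\sigma$. Thus the exponent three can be lowered to two, and no further.

Our main result concerns coarser grids and constant $\sigma\ge 1$. Let

$$\mu=\frac{\kappa^4H^2}{\sigma},\qquad \nu=\sigma\kappa^{d-2}.$$

The number $\mu$ measures the error of the coarse eigenvalues near $\kappa^2$ in units of $\sigma$. The number $\nu$ is, up to a constant, the mean number of eigenvalues in an interval of length $\sigma$. For any fixed tolerance, we construct boxes and loads for which GMRES needs at least a constant times

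$$1+\mu\min\{\mu,\sqrt\nu\} \tag{1}$$

iterations. The preconditioner in [1] ends with a mass matrix, included there to simplify the analysis. The lower bound holds with or without this factor. Without it, we also prove that (1) is an upper bound on average over the wavenumber, for all admissible domains and meshes. No logarithmic factor is lost. As a consequence, at a fixed number of coarse points per wavelength the two-level method can be slower, by a power of $\kappa$, than a one-level method.

The upper bound builds on the treatment of outlying eigenvalues in [7,8], which was combined with Weyl-type counts for the Helmholtz equation in [9]. The idea that eigenvalue density limits the gain from such deflation comes from Beckermann and Kuijlaars [10]. Averaging over boxes to control their spectra follows Sarnak [11].

Section 2 defines the method and Section 3 the iteration count. Section 4 locates the FOV threshold, and Section 5 proves the upper bounds. Section 6 contains the example.

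## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a convex polyhedron, and put $z=\kappa^2-\mathrm i\sigma$. The problem is to find $u\in H^1_0(\Omega)$ with

$$a(u,v):=(\nabla u,\nabla v)-(zu,v)=(f,v)\qquad\forall v\in H_0^1(\Omega).$$

Here $\sigma\in L^\infty(\Omega)$ is nonnegative and has a positive lower bound on some open set, so the problem is uniquely solvable. We write $\|\cdot\|$ for the $L^2$ norm and the induced operator norm, and $|\cdot|$ for the Euclidean norm.

Let $V_H\subset V_h$ be first order finite element spaces on nested quasi-uniform meshes. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$ and the mesh regularity. Throughout, we assume

$$\kappa H\le c_0,\qquad h\le c_0H,\qquad \|\sigma\|_\infty\le c_0\kappa^2, \tag{2}$$

where $c_0$ is a sufficiently small constant of this kind. We abbreviate $\gamma=\kappa^2H^2$.

Let $A$, $K$, $M$ be the system, stiffness and mass matrices on $V_h$. Let $A_H$ be the coarse system matrix and $R_H$ the prolongation. Set

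$$B=R_HA_H^{-1}R_H^T+K^{-1}\left(I-AR_HA_H^{-1}R_H^T\right).$$

The preconditioner of [1] is $BM$. We study both $ABM$ and $AB$.

Let $T$, $T_h$, $T_H$ be the solution operators of the Poisson problem in $H_0^1$, $V_h$, $V_H$, and put $E=T_h-T_H$. They are self-adjoint on $L^2(\Omega)$. We use the standard facts

$$0\le T_H\le T_h\le T,\qquad \|T-T_h\|\le Ch^2,\qquad \|T-T_H\|\le CH^2,\qquad \|u\|^2\asymp h^d|\mathbf x_u|^2, \tag{3}$$

where $\mathbf x_u$ is the nodal vector of $u\in V_h$. The stability constant is

$$C_S=\|(I-zT)^{-1}\|.$$

It is the best constant in $\|\Delta u\|\le C_S\|f\|$, and by convexity it is equivalent to the constant used in [1].

Let $\Pi_h$ be the $L^2$ projection onto $V_h$, and let $Z=\Pi_hz$. Define $G:V_h\to V_h$ by $(Gu,v)=\mathbf x_v^*ABM\mathbf x_u$. If $[G]$ is its matrix in the nodal basis, then

$$ABM=M[G],\qquad AB=M[G]M^{-1}. \tag{4}$$

The following factorization has the form familiar from two-grid methods for equations of the second kind [12].

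**Lemma 1.** *The matrix $A_H$ is invertible if and only if $I-ZT_H$ is invertible on $V_h$. In that case*

$$G=(I-ZT_h)(I-ZT_H)^{-1}=I-ZE(I-ZT_H)^{-1}.$$

*Proof.* The homogeneous coarse problem is $(I-T_HZ)w=0$, which gives the first claim. Let $u=(I-ZT_H)g$ and $w=T_Hg$. Then

$$(u,v)-a(w,v)=(g,v)-(\nabla w,\nabla v)\qquad\forall v\in V_h.$$

This residual vanishes on $V_H$, so $w$ is the coarse solution with load $u$. The Poisson solve for the residual returns $T_hg-w$. Hence the preconditioner returns $T_hg$, and $a(T_hg,v)=(g-ZT_hg,v)$. ∎

## 3 Convergence of GMRES

For a matrix $S$ and $0<\varepsilon<1$, let $n_\varepsilon(S)$ be the least $n$ such that

$$\min\{|p(S)\mathbf b| : \deg p\le n,\ p(0)=1\}\le\varepsilon|\mathbf b|\qquad\text{for all }\mathbf b.$$

This is the worst-case iteration count of Euclidean GMRES without restarts. By the estimate in [13], $n_\varepsilon(S)\le C\log(2/\varepsilon)$ if the field of values $\mathcal F(S)=\{\mathbf x^*S\mathbf x:|\mathbf x|=1\}$ lies in $\{\operatorname{Re}w\ge c|S|\}$.

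For lower bounds we use a known consequence of Lagrange interpolation; compare [14].

**Lemma 2.** *Let $S$ have distinct eigenvalues $\beta_0,\dots,\beta_n$ with orthonormal eigenvectors $\mathbf v_j$. Suppose that, for some $D<1/\varepsilon$, every polynomial of degree at most $n$ satisfies $|p(0)|\le D\max_j|p(\beta_j)|$. Then $n_\varepsilon(S)>n$.*

*Proof.* Write $p(0)=\sum_jl_jp(\beta_j)$. The assumption says that $\sum_j|l_j|\le D$. Take $\mathbf b=\sum_j|l_j|^{1/2}\mathbf v_j$. If $p(0)=1$, the Cauchy–Schwarz inequality gives $1\le|\mathbf b|\,|p(S)\mathbf b|$. Thus $|p(S)\mathbf b|\ge|\mathbf b|/D$. ∎

## 4 The coarse grid condition for a general $\sigma$

The obstruction to a better FOV bound is non-normality. We find two functions, far from orthogonal, such that $G$ nearly annihilates one and nearly fixes the other.

**Theorem 1.** *Assume (2).*

*(i) If $\kappa^2H^2C_S\le c$, then $A_H$ is invertible,*

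$$\mathcal F(ABM)\subset\{w:\operatorname{Re}w\ge ch^d,\ |w|\le Ch^d\},$$

*and $n_\varepsilon(ABM)\le C\log(2/\varepsilon)$.*

*(ii) If $\kappa^2H^2C_S\ge1/c_0$ and $A_H$ is invertible, then $\mathcal F(ABM)$ contains the disc $|w|\le ch^d$.*

*Proof.* (i) By (3) and a Neumann series, $\|(I-zT_H)^{-1}\|\le2C_S$ on $L^2(\Omega)$. On $V_h$ we have $(I-ZT_H)^{-1}=\Pi_h(I-zT_H)^{-1}$. Lemma 1 gives $\|G-I\|\le C\gamma C_S\le1/2$. The claims follow from (3) and Section 3.

(ii) Choose $g\in L^2(\Omega)$ with $\|g\|=1$ such that $f=(I-zT)g$ satisfies $\|f\|\le2/C_S\le2c_0\gamma$. Put $u_1=(I-ZT_H)\Pi_hg$. Then

$$Gu_1=\Pi_h(I-zT_h)g,\qquad u_1=Gu_1+ZEg,$$

and therefore

$$\|Gu_1\|\le Cc_0\gamma,\qquad\|u_1\|\le C\gamma. \tag{5}$$

Let $w=Tg$. Since $zw=g-f$, we have $\kappa^2\|w\|\le2$ and $\|\nabla w\|^2=(g,w)\le2\kappa^{-2}$. Let $\tilde g$ be the elementwise mean of $g$ on the coarse mesh. From $g=\kappa^2w-\mathrm i\sigma w+f$ and the Poincaré inequality,

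$$\|g-\tilde g\|\le C\kappa^2H\|\nabla w\|+\|\sigma w\|+\|f\|\le Cc_0.$$

In each coarse element $Q$, take $\varphi_Q\in C_c^\infty(Q)$ with mean value one, $|\varphi_Q|\le C$ and $|\Delta\varphi_Q|\le CH^{-2}$. Set

$$\varphi=\sum_Q\tilde g|_Q\,\varphi_Q,\qquad u_2=-\Pi_h\Delta\varphi.$$

Then $\|u_2\|\le CH^{-2}$. Functions in $V_H$ are affine on each $Q$, so $u_2\perp V_H$. Hence $T_Hu_2=0$ and $Gu_2=u_2-ZEu_2$. Moreover,

$$(Eg,u_2)=(T_hg,-\Delta\varphi)=(g,\varphi)+O(h^2H^{-2})=1+O(c_0).$$

It follows that $(u_1,u_2)=\kappa^2(1+O(c_0))$, and in particular $\|u_1\|\ge c\gamma$.

Normalize $u_1$ and $u_2$ in $L^2$. By (5) and the last estimates,

$$\omega:=|(u_2,u_1)|\ge c,\qquad \|Gu_1\|+\|Gu_2-u_2\|\le Cc_0,$$

with $c$ and $C$ independent of $c_0$. For $u=u_1+tu_2$ with complex $|t|\le\omega/2$, we obtain

$$(Gu,u)=t(u_2,u_1)+|t|^2+O(c_0).$$

On the circle $|t|=\omega/2$, the first term has modulus $\omega^2/2$ and winds once around the origin. The remaining terms have modulus at most $3\omega^2/8$. Thus $(Gu,u)$ takes every value of modulus less than $\omega^2/8$. Since $1/2\le\|u\|\le3/2$, the claim follows from (3) and the convexity of the FOV. ∎

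For constant $\sigma$ we have $C_S=\sup_j\lambda_j/|\lambda_j-z|\le|z|/\sigma$, where $\lambda_j$ are the Dirichlet eigenvalues. So $\kappa^2H\ll\sqrt\sigma$ is always sufficient.

On $(0,1)^3$ there is an eigenvalue within $4\pi^2$ of $\kappa^2$, because every positive integer congruent to $3$ modulo $8$ is a sum of three odd squares. For $\sigma\ge1$ this gives $C_S\asymp\kappa^2/\sigma$. On this domain the threshold is therefore $\kappa^2H\asymp\sqrt\sigma$ at every wavenumber allowed by (2).

## 5 Upper bounds for a constant $\sigma$

From now on $\sigma>0$ is constant. Put $\zeta=1/z$ and $\eta=\operatorname{Im}\zeta=\sigma/|z|^2$. Lemma 1 becomes

$$G=I-E(\zeta-T_H)^{-1}.$$

**Lemma 3.** *Let $\hat\mu\ge\max\{1,\|E\|/\eta\}$, $R\ge1$ and $\delta=\eta\hat\mu/R$. With $t_j$ the eigenvalues of $T_H$ on $V_h$, put*

$$\mathcal N=\sum_{|\zeta-t_j|<\delta}\log\Big(1+\frac{\delta}{|\zeta-t_j|}\Big).$$

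*Then $n_\varepsilon(AB)\le C\big(\mathcal N+R\hat\mu\log(2/\varepsilon)\big)$.*

*Proof.* By (3) and (4), $|p(AB)|\le C\|p(G)\|$ for every polynomial $p$. We construct $p$ in three steps.

*Step 1: the resolvent.* With $\tau=1/(1-\beta)$,

$$(G-\beta)^{-1}=\tau+\tau^2E(\zeta-T_H-\tau E)^{-1}.$$

Outside the disc $\mathcal D=\{|\beta-1-\mathrm i\hat\mu|\le\hat\mu\}$ we have $\operatorname{Im}\tau<1/(2\hat\mu)$. Since $E\ge0$, the imaginary part of $\zeta-T_H-\tau E$ is then at least $\eta/2$. So the spectrum of $G$ lies in $\mathcal D$, and outside $\mathcal D$ the resolvent has norm at most $|\tau|+2\hat\mu|\tau|^2$.

The distance from $\mathcal D$ to the origin is at least $1/(3\hat\mu)$. Choose $\vartheta$ so that $\operatorname{Im}(e^{\mathrm i\vartheta}\beta)\ge1/(3\hat\mu)$ on $\mathcal D$. On the line $\operatorname{Im}(e^{\mathrm i\vartheta}\beta)=1/(6\hat\mu)$ we have $|\tau|\le6\hat\mu$, because $1\in\mathcal D$. Also $|\tau|\le2$ for $|\beta|\le1/2$. Hence, on this line,

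$$\|(G-\beta)^{-1}\|\le C\hat\mu(1+\hat\mu|\beta|)^2. \tag{6}$$

*Step 2: the large eigenvalues.* Let $\Pi$ be the spectral projection of $T_H$ for the eigenvalues with $|\zeta-t_j|<\delta$. Write $G=G_0+G_1$ with $G_1=-E(\zeta-T_H)^{-1}\Pi$. Then $\|G_0\|\le2R$. For $|\beta|\ge3R$, set

$$X=(G_0-\beta)^{-1}G_1,\qquad \Delta(\beta)=\det(I+X).$$

The nonzero singular values of $X$ are bounded, in order, by the numbers $\delta/|\zeta-t_j|$ that occur in $\mathcal N$. Thus both the determinant and the adjugate of $I+X$ are bounded by $e^{\mathcal N}$. Consequently $\Delta(\beta)(G-\beta)^{-1}$ extends holomorphically to $|\beta|\ge3R$, and

$$|\Delta|\le e^{\mathcal N},\qquad\Delta(\infty)=1,\qquad\|\Delta(\beta)(G-\beta)^{-1}\|\le e^{\mathcal N}/R.$$

Let $\beta_1,\dots,\beta_k$ be the zeros of $\Delta$ in $|\beta|>6R$, with multiplicity. Jensen's formula gives $2^k\le e^{\mathcal N}$. The function $\Delta_1=\Delta/\prod_j(1-\beta_j/\beta)$ has no zeros in $|\beta|>6R$, equals one at infinity, and is bounded by $e^{\mathcal N}$ by the maximum principle. Harnack's inequality for $\mathcal N-\log|\Delta_1|$ gives $|\Delta_1|\ge e^{-2\mathcal N}$ on $|\beta|=12R$.

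Put $D(\beta)=\prod_j(1-\beta^2/\beta_j^2)$. Then $D/\Delta=\Delta_1^{-1}\prod_j(-\beta/\beta_j)(1+\beta/\beta_j)$. So $D(\beta)(G-\beta)^{-1}$ is holomorphic for $|\beta|>6R$, and

$$\|D(\beta)(G-\beta)^{-1}\|\le e^{C\mathcal N}/R\qquad\text{on }|\beta|=12R. \tag{7}$$

*Step 3: the polynomial.* Define

$$\Sigma=\{|\beta|\le12R,\ \operatorname{Im}(e^{\mathrm i\vartheta}\beta)\ge1/(6\hat\mu)\},\qquad w=\frac{e^{\mathrm i\vartheta}\beta}{48R},\qquad\chi=1+\mathrm iw-w^2.$$

On $\Sigma$ we have $|w|\le1/4$ and $v:=\operatorname{Im}w\ge1/(288R\hat\mu)$. There $|1-\chi|\ge3|w|/4$, $|D|\le e^{64k|w|^2}$, and

$$|\chi|^2=1-2v-|w|^2+4v^2-2v|w|^2+|w|^4\le1-v-\tfrac12|w|^2.$$

For an integer $N\ge C\mathcal N+R\hat\mu$, with $C$ large, take

$$p=D\,\chi^N\Big(\frac1N\sum_{j=0}^{N-1}\chi^j\Big)^4.$$

Then $p(0)=1$ and $\deg p\le2k+10N$. On $\Sigma$, the average in parentheses has modulus at most $\min\{1,2/(N|1-\chi|)\}\le C/(1+\hat\mu|\beta|)$.

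All poles of $p(\beta)(\beta-G)^{-1}$ are interior to $\Sigma$, so $p(G)$ is given by the Cauchy integral over $\partial\Sigma$. On this contour,

$$|\chi|^N\le e^{-N/(576R\hat\mu)}\,e^{-N|w|^2/4}.$$

On the circular part, the second factor equals $e^{-N/64}$ and absorbs the exponential in (7). On the straight part it absorbs $|D|$, and by (6) the remaining integral is at most $C\int\hat\mu(1+\hat\mu|\beta|)^{-2}|d\beta|\le C$. Therefore $\|p(G)\|\le Ce^{-N/(576R\hat\mu)}$, which proves the lemma. ∎

Let $\bar n_\varepsilon(AB)$ be the mean of $n_\varepsilon(AB)$ over the wavenumbers in $[\kappa,2\kappa]$, with $\sigma$ and the meshes fixed.

**Theorem 2.** *Let $\sigma>0$ be constant and assume (2). Then*

$$n_\varepsilon(AB)\le C(1+\mu^2)\log(2/\varepsilon).$$

*If $\sigma\ge1$, then also*

$$\bar n_\varepsilon(AB)\le C\big(1+\mu\min\{\mu,\sqrt\nu\}\big)\log(2/\varepsilon).$$

*Proof.* By (3), we may take $\hat\mu=\max\{1,CH^2/\eta\}\le C(1+\mu)$. With $R=\hat\mu$, the sum $\mathcal N$ is empty. This proves the first bound, and the second when $\mu\le\sqrt\nu$.

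If $\mu>\sqrt\nu\ge1$, take $R=\sqrt\nu$, so that $\delta=CH^2/R$. By (2), only eigenvalues $t_j\ge c\kappa^{-2}$ contribute to $\mathcal N$. There are at most $C\kappa^d$ of them, by $T_H\le T$ and Weyl's law. As the wavenumber runs through $[\kappa,2\kappa]$, the number $\operatorname{Re}\zeta$ decreases at a rate comparable to $\kappa^{-3}$. Since $\int_0^1\log(1+1/t)\,dt<\infty$, each $t_j$ contributes at most $C\kappa^2\delta$ to the mean of $\mathcal N$. That mean is therefore at most

$$C\kappa^{d+2}H^2/R=C\mu\nu/R=C\mu\sqrt\nu.$$

Lemma 3 completes the proof. ∎

Thus $n_\varepsilon(AB)$ stays bounded for bounded $\mu$, even after the origin has entered $\mathcal F(ABM)$. We next show that the growth in $\mu$ cannot be reduced.

## 6 An example attaining the bounds

For $\alpha\in[1,2]^d$, let $\Omega_\alpha=\prod_i(0,\alpha_i^{-1/2})$. We map this box to the unit cube, where the Laplacian becomes $\sum_i\alpha_i\partial_i^2$. Let $1/H$ and $r=H/h$ be integers. The coarse mesh is cut out of the cube by the hyperplanes

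$$2x_i\in H\mathbb Z,\qquad x_i\pm x_j\in H\mathbb Z.$$

This is the barycentric subdivision of the cubic grid of width $H$. The fine mesh is defined in the same way with $h$, and it refines the coarse mesh.

Assume (2) and $\sigma\ge1$. We treat two cases together:

$$S=AB,\ W=I,\qquad\text{or}\qquad S=h^{-d}ABM,\ W=h^{-d}M.$$

Here $W$ acts on a finite element function through its nodal vector. It is self-adjoint in $L^2$, with spectrum in $[c,C]$. Scaling $S$ does not change $n_\varepsilon(S)$.

In the three lemmas below, $\mu$ is assumed larger than a constant. Then $\kappa$ is large too, since $\mu\le\kappa^2$. We use the notation

$$Y=[\tfrac1{10},2]^d,\qquad Y_\kappa=Y\cap\tfrac{\pi}{\kappa}\mathbb Z^d,\qquad\mathcal A=[\tfrac12,3]^d,\qquad q(y,\alpha)=\sum_i\alpha_iy_i^2.$$

### 6.1 Eigenvalues of the preconditioned matrix

**Lemma 4.** *There are constants $b\in(0,1/4)$ and $C_1$, and a smooth real function $F(s,y,\alpha)$ on $[-2b,1+2b]\times Y\times\mathcal A$, such that*

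$$\|F(s,\cdot,\cdot)-(q-1)\|_{C^3}\le Cc_0,\qquad c\gamma\le-\partial_sF\le C\gamma, \tag{8}$$

*and the following holds. If $y\in Y_\kappa$ and $F(s,y,\alpha)=0$, then $S$ has an eigenvalue $1-1/\tau$ with*

$$\operatorname{Re}\tau=s,\qquad0<\operatorname{Im}\tau\le C_1/\mu.$$

*The eigenvectors obtained from different $y$ are orthogonal.*

*Proof. Step 1: Bloch spaces.* Extend the meshes periodically and rescale so that the coarse period is one. Norms and integrals now refer to the unit cell. Put $\theta=\kappa Hy$, and let $(y,\alpha)$ range over a small fixed complex neighborhood of $Y\times\mathcal A$. Then $|q(\theta,\alpha)|\asymp|\theta|^2\asymp\gamma$.

Let $V^\theta$ consist of the fine finite element functions that are multiplied by $e^{\mathrm i\theta_j}$ under a unit shift in $x_j$. With $I_h$ the nodal interpolant, $J_\theta v=I_h(e^{\mathrm i\theta\cdot x}v)$ maps $V^0$ bijectively onto $V^\theta$. It is holomorphic in $\theta$. Comparing nodal values and their differences shows that $J_\theta=I+O(|\theta|)$ in both $L^2$ and $H^1$, uniformly in $r$. The function $e_\theta=J_\theta1$ equals $1+\mathrm i\theta\cdot x+O(\gamma)$ in $W^{1,\infty}$.

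Use the bilinear forms $\langle u,v\rangle=\int uv$ and $k(u,v)=\int\sum_i\alpha_i\partial_iu\,\partial_iv$. Define $\mathcal T_hf\in V^\theta$ by $k(\mathcal T_hf,v)=\langle f,v\rangle$ for all $v\in V^{-\theta}$. Define $\mathcal T_H$ likewise on the coarse mesh, and put $\mathcal E=\mathcal T_h-\mathcal T_H$.

Split $V^0$ into constants and functions of mean zero. The form $k(J_\theta\,\cdot,J_{-\theta}\,\cdot)$ is uniformly invertible on the second part, in the $H^1$ norm. Its off-diagonal blocks are $O(\gamma)$, because the gradient of a periodic function has integral zero. Its entry on the constants is even in $\theta$, and so equals $q(\theta,\alpha)+O(\gamma^2)$. Block elimination gives

$$\mathcal T_hf=q(\theta,\alpha)^{-1}\langle f,e_{-\theta}\rangle e_\theta+O(\|f\|).$$

The same argument applies to $\mathcal T_H$, and the coarse interpolant of $e^{\mathrm i\theta\cdot x}$ is $e_\theta+O(\gamma)$. Let $Pf=\langle f,e_{-\theta}\rangle e_\theta/\langle e_\theta,e_{-\theta}\rangle$. This is a rank one projection, and its denominator is $1+O(\gamma)$. We obtain

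$$\gamma\mathcal T_H=q(y,\alpha)^{-1}P+O(\gamma),\qquad\|\mathcal E\|\le C. \tag{9}$$

After conjugation by $J_\theta$, all these operators are holomorphic in $(y,\alpha)$.

*Step 2: an eigenvalue branch.* The stencil of $W$ acts on $V^\theta$, and $J_\theta^{-1}WJ_\theta=W_0+O(|\theta|)$, where $W_0$ is its action on $V^0$. Since $W_0$ is positive definite,

$$\Gamma(\tau)=\tau W(\tau W+1-\tau)^{-1}$$

is bounded and holomorphic in a fixed complex neighborhood of $[-2b,1+2b]$, for small $b$. By (9), $\gamma(\mathcal T_H+\Gamma(\tau)\mathcal E)$ has a simple isolated eigenvalue

$$q(y,\alpha)^{-1}+\gamma\phi(\tau,y,\alpha),$$

where $\phi$ is bounded and holomorphic. For real arguments, the operator commutes with $u(x)\mapsto\overline{u(-x)}$, so $\phi$ is real.

We claim that $\partial_\tau\phi\ge c$ for real arguments. Write $e=e_\theta$. First order perturbation theory gives

$$\partial_\tau\phi=(\Gamma'(\tau)\mathcal Ee,e)+O(\gamma)=(\mathcal Ee,\psi)+O(c_0),\qquad\psi=W_0(\tau W_0+1-\tau)^{-2}1.$$

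The function $\psi$ is bounded in $L^2$, has period $1/r$, and has mean $\psi_0\ge c$. Galerkin orthogonality gives $\|\nabla\mathcal Ee\|^2\asymp(\mathcal Ee,e)\le C$. The Poincaré inequality on cubes of side $1/r\le c_0$ therefore yields

$$\partial_\tau\phi=\psi_0(\mathcal Ee,e)+O(c_0).$$

Choose a fine finite element function $v$, supported in one coarse simplex of the cell, with $\int v=1$ and $\|v\|_{H^1}\le C$. It exists because $r$ is large. Since $\mathcal T_He$ is affine on that simplex, $k(\mathcal Ee,v)=\langle e,v\rangle=1+O(c_0)$. Thus $(\mathcal Ee,e)\ge c$, and the claim follows.

*Step 3: the function $F$.* We solve $q^{-1}+\gamma\phi=\kappa^2\zeta$. The imaginary part of this equation is

$$\operatorname{Im}\phi(s+\mathrm it,y,\alpha)=\eta/H^2\in(0,1/\mu].$$

By Step 2 and the implicit function theorem, it has a solution $t=t(s,y,\alpha)\in(0,C_1/\mu]$ with uniformly bounded derivatives. The real part is the equation $F=0$, where

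$$F=q\,\big(\kappa^2\operatorname{Re}\zeta-\gamma\operatorname{Re}\phi(s+\mathrm it,y,\alpha)\big)-1.$$

Here $\kappa^2\operatorname{Re}\zeta=1+O(c_0^2)$. The total $s$-derivative of $\operatorname{Re}\phi$ is $|\partial_\tau\phi|^2/\operatorname{Re}\partial_\tau\phi\asymp1$. This proves (8).

*Step 4: the Dirichlet problem.* Let $y\in Y_\kappa$. In the original coordinates, the functions of $V^\theta$ have period two. Antisymmetrize them in each variable and restrict them to the unit cube. The meshes are invariant under the coordinate reflections, so this operation maps $V^\theta$ into $V_h$. It intertwines $H^2\mathcal T_h$, $H^2\mathcal T_H$, $W$ with $T_h$, $T_H$, $W$.

Since $0<\theta_i<\pi$, the parameters $(\pm\theta_1,\dots,\pm\theta_d)$ are distinct modulo $2\pi$ for all signs and all $y$. Hence the map is injective, and its images for different $y$ have orthogonal nodal vectors. Each image is invariant under $M$.

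If $F(s,y,\alpha)=0$, we obtain $g\ne0$ in the corresponding image with $(\zeta-T_H)g=\Gamma(\tau)Eg$. Put $u=(\zeta-T_H)g\neq0$. Then $Gu=u-\Gamma(\tau)^{-1}u$, that is, $WGu=(1-1/\tau)u$. By (4), an eigenvector of $S$ is $M\mathbf x_u$ in the first case and $\mathbf x_u$ in the second. ∎

### 6.2 Separation of the eigenvalues

Counting eigenvalues is not enough for a lower bound, since one zero of a polynomial can remove a tight cluster. We obtain separation by varying the box. Let $\alpha$ be random, with a fixed smooth density that is positive on $[1,2]^d$ and compactly supported in the interior of $\mathcal A$. Call $s$ a *root* if $F(s,y,\alpha)=0$ for some $y\in Y_\kappa$. By (8), each $y$ gives at most one root.

**Lemma 5.** *Let $I\subset[-2b,1+2b]$ be an interval, let $\Lambda=\mu\nu|I|$, and let $1\le N_0\le\Lambda$ be an integer. Except with probability at most $C/N_0+C\kappa^{-1}\log\kappa$, the interval $I$ contains at least $cN_0$ roots at mutual distance at least $|I|/N_0^2$.*

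*Proof. Step 1: pairs.* Fix $s$ and write $F_y=F(s,y,\cdot)$. This random variable has a bounded density, since $\partial_{\alpha_1}F_y\ge c$. For $y\ne y'$, put

$$a=(y_i^2)_i,\qquad a'=(y_i'^2)_i,\qquad\rho=|a'-a|\asymp|y'-y|,\qquad e=(a'-a)/\rho.$$

By (8), the functions $F_y$ and $(F_{y'}-F_y)/\rho$ are within $Cc_0$, in $C^2(\mathcal A)$, of $a\cdot\alpha-1$ and $e\cdot\alpha$.

Suppose first that $|e\cdot\alpha|\le1/4$ somewhere in $\mathcal A$. Since $a\cdot\alpha\ge|a|/2$, the angle between the lines spanned by $a$ and $e$ is bounded below. The two functions, completed by a linear function if $d=3$, then form a diffeomorphism with uniform $C^2$ bounds. So $(F_y,F_{y'})$ has a density bounded by $C/\rho$, with Lipschitz constant at most $C/\rho^2$. We call such pairs transversal.

For every other pair, $|F_{y'}-F_y|\ge\rho/8$ on $\mathcal A$. In both cases,

$$\mathbb P\big(|F_y|\le\ell,\ |F_{y'}|\le\ell'\big)\le C\ell\ell'/\rho. \tag{10}$$

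Indeed, for a non-transversal pair the event is empty unless $\rho\le16\max\{\ell,\ell'\}$, and its probability is at most $C\min\{\ell,\ell'\}$. Summation over distinct $y,y'\in Y_\kappa$ gives

$$\sum\rho^{-1}\le C\kappa^{2d},\qquad\sum\rho^{-2}\le C\kappa^{2d}\log\kappa. \tag{11}$$

*Step 2: counting.* Let $N(\ell)=\#\{y\in Y_\kappa:|F_y|\le\ell\}$ for $0<\ell\le1$. When $y_2,\dots,y_d\in[1/10,1/5]$, the function $y_1\mapsto F$ has a zero in $[1/5,19/10]$ and a bounded derivative. Hence, for every $\alpha$,

$$N(\ell)\ge c\ell\kappa^d\qquad\text{if }\ell\ge L:=C/\kappa.$$

For $\ell<L$, put $\psi=1_{[-\ell,\ell]}-(\ell/L)1_{[-L,L]}$. Then $\int\psi=0$, $\int|\psi|\le4\ell$ and $\mathbb E\,\psi(F_y)^2\le C\ell$. For $y\neq y'$,

$$|\mathbb E\,\psi(F_y)\psi(F_{y'})|\le C\ell^2L/\rho^2.$$

For transversal pairs this follows from the Lipschitz bound on the density. For the other pairs, the expectation vanishes unless $\rho\le16L$, and then (10) applies. By (11),

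$$\mathbb E\big(N(\ell)-(\ell/L)N(L)\big)^2\le C\ell\kappa^d+C(\ell\kappa^d)^2\kappa^{-1}\log\kappa.$$

Chebyshev's inequality now gives, for all $0<\ell\le1$,

$$\mathbb P\big(N(\ell)<c\ell\kappa^d\big)\le C/(\ell\kappa^d)+C\kappa^{-1}\log\kappa. \tag{12}$$

*Step 3: selection.* Apply (12) at the midpoint of $I$, with $\ell=c\gamma|I|$. By (8), each $y$ counted by $N(\ell)$ has a root in $I$. Since $\gamma\kappa^d=\mu\nu$, there are $n\ge c\Lambda$ such $y$, outside an event of the permitted probability.

Divide $I$ into $N_0^2$ equal cells. By (8), (10) and (11), the expected number of ordered pairs $y\ne y'$ whose roots share a cell is at most $C\Lambda^2/N_0^2$. This number is at most $\Lambda^2/N_0$, except with probability $C/N_0$. By the Cauchy–Schwarz inequality, at least

$$\frac{n^2}{n+\Lambda^2/N_0}\ge cN_0$$

cells are then occupied. Choose one root from every second occupied cell. ∎

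### 6.3 Choice of interpolation nodes

We look for nearly equispaced nodes $\beta\approx X/m$ with $|\beta|\lesssim R$. Lemma 4 supplies no eigenvalues near $\beta=1$, so we leave a gap there and compensate with additional nodes near the origin.

Let $1/b\le m\le\mu$ and $R\ge1/b$. Put

$$k_1=\lfloor(bm)^{1/3}\rfloor,\qquad k_2=\lceil(m/b)^{1/3}\rceil,\qquad k_3=\lceil(mR)^{1/3}\rceil,\qquad N=k_3^3.$$

The *windows* of index $k$ are the two intervals $\pm[(k-1)^3,k^3]$, for $1\le k\le k_1$ and for $k_2<k\le k_3$. On the windows, let

$$w(t)=1+|t|^{-1/4}+2(k_2/k_1)^3\,1_{\{|t|\le k_1^3\}},$$

and let $w=0$ elsewhere.

A set $\{X_1,\dots,X_n\}$ is *$\delta$-admissible* if it consists of $\lceil\int_Jw\rceil$ points from the middle third of each window $J$, at mutual distance at least $\delta k^{-2}$, where $k$ is the index of $J$. Such a window holds at most $Ck^2$ points, each with $|X_j|\asymp k^3$. Also $N\le n\le CN$ and $mR\le N\le8mR$. The map

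$$s(X)=\frac m{m-X}$$

sends all windows into $[-2b,1+2b]$.

**Lemma 6.** *There is $c_2>0$ such that the following holds when $R\le c_2\mu$. Let $\{X_j\}$ be $\delta$-admissible, and let $\beta_j=1-1/\tau_j$ with $\operatorname{Re}\tau_j=s(X_j)$ and $|\operatorname{Im}\tau_j|\le C_1/\mu$. Then every polynomial of degree less than $n$ satisfies*

$$|p(0)|\le C_\delta\max_j|p(\beta_j)|,$$

*where $C_\delta$ depends only on $\delta$, $b$ and $C_1$.*

*Proof.* The Lagrange weights at the origin are

$$l_j=\prod_{i\ne j}\frac{\beta_i}{\beta_i-\beta_j}=\prod_{i\ne j}\frac{\tau_j(\tau_i-1)}{\tau_i-\tau_j}.$$

We must bound $\sum_j|l_j|$.

*Step 1: reduction to real nodes.* Replacing each $\tau_i$ by its real part turns the factors into $X_i/(X_i-X_j)$. The imaginary parts can only enlarge the denominators. They enlarge the logarithm of the modulus of the numerator by at most

$$\frac{C_1^2}{2\mu^2}\Big(n\Big(1-\frac{X_j}m\Big)^2+\sum_i\Big(\frac m{X_i}-1\Big)^2\Big)\le\frac C{\mu^2}\Big(N+\frac{NX_j^2}{m^2}+m^2\Big).$$

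Here we used $\sum_iX_i^{-2}\le C$. Since $m\le\mu$ and $N\le8c_2m\mu$, a small $c_2$ gives

$$\log|l_j|\le C+\frac{X_j^2}{2N}-\sum_{i\ne j}\log\Big|1-\frac{X_j}{X_i}\Big|. \tag{13}$$

*Step 2: the continuous potential.* Let $U_L(X)=\int_0^L\log|1-X^2/t^2|\,dt$. For $X>0$,

$$U_L'(X)=\log\frac{L+X}{|L-X|}\ge\frac{2LX}{L^2+X^2}.$$

Hence $U_L(X)\ge L\log(1+X^2/L^2)$. For $|X|\le N$, this gives $U_N(X)\ge X^2/(2N)$ and

$$\int_0^Nt^{-1/4}\log\Big|1-\frac{X^2}{t^2}\Big|\,dt=N^{-1/4}U_N(X)+\frac14\int_0^NL^{-5/4}U_L(X)\,dL\ge c|X|^{3/4}.$$

The part removed by the gap is compensated by the last term of $w$, because

$$\int_{k_1^3}^{k_2^3}(1+t^{-1/4})\log\Big|1-\frac{X^2}{t^2}\Big|\,dt\le2k_2^3\log\Big(1+\frac{X^2}{k_1^6}\Big)\le2(k_2/k_1)^3U_{k_1^3}(X).$$

Therefore

$$\int_{\mathbb R}\log|1-X/t|\,w(t)\,dt\ge\frac{X^2}{2N}+c|X|^{3/4}. \tag{14}$$

*Step 3: discretization.* Let $X=X_j$ lie in a window of index $k$. We compare the sum in (13) with the integral in (14), one window at a time.

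On the window containing $X$ and on the two windows of index one, both are bounded in modulus by $C_\delta k^2\log(2k)$. This uses the separation of the points.

Any other window, of index $k'$, has distance at least $c(1+|k-k'|)(k+k')^2$ from $X$. The $t$-derivative of $\log|1-X/t|$ is $X/(t(t-X))$. Thus the oscillation of this function on the window, multiplied by the number of points, is at most

$$\frac{Ck'k^3}{(1+|k-k'|)(k+k')^2}.$$

These errors sum to at most $Ck^2\log(2k)$. Rounding $\int_Jw$ to an integer adds at most $C\log(2k)$ for each $k'\le2k$, and at most $C(k/k')^3$ for each $k'>2k$.

Combining these estimates with (13) and (14), we find

$$\log|l_j|\le-ck^{9/4}+C_\delta k^2\log(2k).$$

There are at most $Ck^2$ points of index $k$, so $\sum_j|l_j|\le C_\delta$. ∎

### 6.4 The number of iterations

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $\sigma\ge1$ be constant, assume (2), and use the meshes of this section. Then, for all $\alpha$ in a subset of $[1,2]^d$ of measure at least $9/10$,*

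$$\min\{n_\varepsilon(AB),\,n_\varepsilon(ABM)\}\ge c_\varepsilon\big(1+\mu\min\{\mu,\sqrt\nu\}\big)\qquad\text{on }\Omega_\alpha.$$

*The subset may depend on $\kappa$, $\sigma$, $H$, $h$ and $\varepsilon$.*

*Proof.* We choose a large integer $D_1$, then a large $D_2$ depending on $D_1$ and $\varepsilon$, and finally a large $\mu_0$. Since $n_\varepsilon\ge1$, we may assume $\mu\ge\mu_0$. Set

$$m=\mu/D_2,\qquad R=\min\{c_2\mu,\sqrt\nu/b\}.$$

Both numbers are at least $1/b$, because $\mu_0$ is large and $\nu\ge1$.

On each window, $s'(X)$ varies by a bounded factor and is at least $c/(mR^2)$. So the image $I$ of the middle third of a window of index $k$ satisfies

$$\mu\nu|I|\ge\frac{c\mu\nu k^2}{mR^2}\ge cD_2k^2\ge D_1k^2.$$

Apply Lemma 5 to each such $I$ with $N_0=D_1k^2$. Apply it also to $I_0=[1,1+D_1/\mu]$ with $N_0=D_1$.

The number of windows is at most $C(\mu\sqrt\nu)^{1/3}\le C\kappa^{5/6}$. The total exceptional probability, for both choices of $S$, is therefore at most

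$$\frac C{D_1}\sum_{k\ge1}k^{-2}+C\kappa^{-1/6}\log\kappa.$$

For large $D_1$ and $\mu_0$, the exceptional $\alpha\in[1,2]^d$ have measure at most $1/10$. Fix any other $\alpha$.

Since $D_1$ is large, we can select roots $s(X_1),\dots,s(X_n)$ such that $\{X_j\}$ is $\delta$-admissible with $\delta=c/D_1^2$. We also select one root in $I_0$. Lemma 4 gives corresponding eigenvalues $\beta_1,\dots,\beta_n$ and $\beta_0$ of $S$, with

$$|\beta_0|\le CD_1/\mu,\qquad|\beta_j|\ge c/m=cD_2/\mu\quad(j\ge1).$$

The selected roots are distinct. They therefore come from different $y$, and the eigenvectors are orthogonal.

Let $\deg p\le n$ and $|p(\beta_j)|\le1$ for $0\le j\le n$. Lemma 6, applied to $(p(\beta)-p(\beta_0))/(\beta-\beta_0)$, gives

$$|p(0)|\le1+\frac{2C_\delta|\beta_0|}{\min_{j\ge1}|\beta_j-\beta_0|}\le1+\frac{CC_\delta D_1}{D_2}<\frac1\varepsilon.$$

By Lemma 2, $n_\varepsilon(S)>n\ge mR\ge c_\varepsilon\mu\min\{\mu,\sqrt\nu\}$. ∎

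The constants in Theorem 2 are uniform over these boxes. Suppose that $\sigma\ge1$ and that (2) holds throughout $[\kappa,2\kappa]$. Then Theorems 2 and 3 and Fubini's theorem give, for fixed $\varepsilon$,

$$\sup_{\alpha\in[1,2]^d}\bar n_\varepsilon(AB)\asymp1+\min\Big\{\frac{\kappa^8H^4}{\sigma^2},\ \frac{\kappa^{3+d/2}H^2}{\sqrt\sigma}\Big\}.$$

The lower bound also occurs on fixed domains. Given any sequence of admissible parameters, the set of $\alpha$ for which it holds along a subsequence has measure at least $9/10$.

Finally, we compare with the one-level preconditioner $(K+\kappa^2M)^{-1}$ of Laird and Giles [15]. The resulting matrix is similar, through $M^{1/2}$, to a normal matrix with spectrum on the segment from $-1+\mathrm i\sigma/\kappa^2$ to $1$. Chebyshev polynomials give $O(\kappa^2/\sigma)$ iterations for a fixed tolerance. When $\kappa H$ is comparable to $c_0$, the orders are as follows.

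| Losses | One-level, upper bound | Two-level, lower bound, $d=2$ | Two-level, lower bound, $d=3$ |
|---|---|---|---|
| $\sigma=1$ | $\kappa^2$ | $\kappa^2$ | $\kappa^{5/2}$ |
| $\sigma=\kappa$ | $\kappa$ | $\kappa^{3/2}$ | $\kappa^2$ |

In three of these four cases, the two-level method needs more iterations in the worst case, by a power of $\kappa$, than a method with no coarse solve. We have not proved a matching upper bound for $ABM$ at large $\mu$, so with the mass matrix factor the count may be larger still.

## References

1. A. Hannukainen, Field of values analysis of preconditioners for the Helmholtz equation in lossy media, arXiv:1106.0424 (2011).
2. A. Hannukainen, Field of values analysis of a two-level preconditioner for the Helmholtz equation, SIAM J. Numer. Anal. 51 (2013), 1567–1584.
3. L. García Ramos, R. Nabben, A two-level shifted Laplace preconditioner for Helmholtz problems: field-of-values analysis and wavenumber-independent convergence, arXiv:2006.08750 (2020).
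4. J. Galkowski, E. A. Spence, P.-H. Tournier, Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation, arXiv:2610.11774 (2026).
5. H. C. Elman, O. G. Ernst, D. P. O'Leary, A multigrid method enhanced by Krylov subspace iteration for discrete Helmholtz equations, SIAM J. Sci. Comput. 23 (2001).
6. A. H. Sheikh, D. Lahaye, C. Vuik, On the convergence of shifted Laplace preconditioner combined with multilevel deflation, Numer. Linear Algebra Appl. 20 (2013).
7. O. Nevanlinna, Convergence of Iterations for Linear Equations, Birkhäuser (1993).
8. S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, C. D. Meyer, GMRES and the minimal polynomial, BIT 36 (1996).
9. P. Marchand, J. Galkowski, A. Spence, E. A. Spence, Applying GMRES to the Helmholtz equation with strong trapping: how does the number of iterations depend on the frequency?, arXiv:2102.05367 (2021).
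10. B. Beckermann, A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, SIAM J. Numer. Anal. 39 (2001).
11. P. Sarnak, Values at integers of binary quadratic forms, CMS Conf. Proc. 21 (1997).
12. K. E. Atkinson, The Numerical Solution of Integral Equations of the Second Kind, Cambridge University Press (1997).
13. S. C. Eisenstat, H. C. Elman, M. H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983).
14. J. Liesen, P. Tichý, The worst-case GMRES for normal matrices, BIT 44 (2004).
15. A. L. Laird, M. B. Giles, Preconditioned iterative solution of the 2D Helmholtz equation, Report 02/12, Oxford University Computing Laboratory (2002).
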